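# Asynchronous Sequence Recall Without Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian network whose neurons update at random times is widely believed to need delays, or a second population of neurons, in order to replay a long sequence. We prove that at positive temperature it needs neither. We consider one population of binary neurons with the temporally asymmetric Hebb rule, independent Poisson clocks, and bounded symmetric random patterns of kurtosis less than 3, binary patterns included. When the network size tends to infinity before time does, the sequence capacity is positive at every finite inverse temperature $\beta>1$ and zero for $\beta\le1$. The recalled state is a localized travelling pulse of overlaps, in which every pattern leads in its turn. Its height is bounded away from zero, though it need not be close to one. Recall lasts for a time exponential in the number of neurons for binary patterns with $1<\beta<1.14$, and for uniformly distributed patterns at every finite $\beta>1$. The mechanism is a self-focusing of the overlaps that defeats the diffusion caused by asynchrony.

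---

To replay a sequence, a network must keep changing its state without losing its place. If all neurons update together, the temporally asymmetric Hebb rule achieves this [1], and path-integral calculations give a capacity of about $0.269$ patterns per neuron [2]. With random update times, Hopfield could generate only very short sequences [3]. Early neurons run ahead of late ones, and the state smears into a mixture of patterns.

The classical remedy is a synaptic delay [4, 5]. Gökmen *et al.* [6] recently replaced the delay by a second, momentum-like population. Their starting point is that the one-population network has zero capacity under asynchronous updates. They also find that their own Hebbian network fails under Poisson clocks unless a refractory period is added. This raises a basic question: does keeping an asynchronous computation in order require any added machinery?

Here we prove that for sequence recall at positive temperature it does not. The mixture forms, but it stops spreading and travels along the sequence.

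Delay-free dynamics has been studied before. Noise can drive transitions in specially designed networks [7], a fixed number of patterns can support limit cycles [8], and rate networks can recall finite sequences transiently [9]. Closest to our setting, Aguilera and De Martino [10] derive a dynamical mean-field theory for extensively many attractors, each built from a few patterns. To our knowledge, positive asynchronous capacity for the plain Hebb rule and a sequence of unbounded length has been neither proved nor predicted.

**A sequence memory with no global clock.** There are $N$ neurons $x_i=\pm1$ and $P$ patterns, with labels $\mu$ taken modulo $P$. The entries $\xi_i^\mu$ are independent copies of a symmetric variable $\xi$ with
$$|\xi|\le b,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^4<3 .$$
The couplings, fields and overlaps are
$$K_{ij}=\frac1N\sum_\mu\xi_i^{\mu+1}\xi_j^\mu,\qquad h_i=\sum_{j=1}^NK_{ij}x_j,\qquad m^\mu=\frac1N\sum_i\xi_i^\mu x_i .$$
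Each neuron has its own Poisson clock of rate one. When it rings, $x_i$ is set to $\pm1$ with probability $(1\pm\tanh\beta h_i)/2$, where $0<\beta<\infty$. The initial state is a noisy cue: given the patterns, the $x_i(0)$ are independent with means $m_0\xi_i^0$, where $0<m_0\le1/b$.

We say that the network *recalls up to time $T$, with margin $m_*$ and pace $\tau$*, if two conditions hold.

1. $\max_\mu m^\mu(t)\ge m_*$ for all $t\le T$.
2. There are times $0=s_0<s_1<\dots<s_k\le T$, with gaps in $[1/\tau,\tau]$ and $T-s_k\le\tau$, such that
$$m^n(s_n)\ge|m^\mu(s_n)|+m_*\qquad\text{for all }n\le k\text{ and }\mu\ne n \pmod P .$$

A winner-take-all readout at the times $s_n$ therefore returns the stored sequence exactly.

**From blackout to recall.** The first theorem takes $N\to\infty$ before $T\to\infty$. This is the order of limits in which capacities are defined in Refs. [2, 6].

**Theorem 1.** *Let $P\to\infty$ as $N\to\infty$.*

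*(a) If $\beta>1$, there are $\alpha,m_*,\tau>0$, depending only on $\beta$, $m_0$ and the law of $\xi$, with the following property. If $P\le\alpha N$, then for every fixed $T$ the network recalls up to time $T$, with margin $m_*$ and pace $\tau$, with probability tending to one. On $[0,T]$ the overlaps are uniformly within $o(1)$ of a nonnegative single-peaked profile, in probability.*

*(b) If $\beta\le1$ and $P=O(N)$, then $\max_\mu|m^\mu(t)|\le t^{-1/2}+o(1)$ in probability for every fixed $t>0$.*

The constants in (a) do not depend on $T$. The critical value $\beta=1$ is the same as for synchronous updates [2]. The second theorem lets time grow with $N$.

**Theorem 2.** *Suppose that either*

- *$\xi=\pm1$ and $1<\beta<\sqrt3\,\operatorname{artanh}(1/\sqrt3)=1.1405\ldots$, or*
- *$\xi$ is uniform on $[-\sqrt3,\sqrt3]$ and $\beta>1$.*

*There are $\alpha,m_*,\tau,c>0$ with the following property. If $P\to\infty$ and $P\le\alpha N$, then for large $N$ the network recalls up to time $e^{cN}$, with margin $m_*$ and pace $\tau$, with probability at least $1-e^{-cN}$.*

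In these cases the whole cycle of up to $\alpha N$ patterns is replayed exponentially many times.

**Overlaps focus themselves.** The following picture is formal and is not used in the proofs. In a frame moving along the sequence, a broad profile of overlaps obeys
$$\partial_tm=\tfrac12\partial_\mu^2m+\gamma m^3-\kappa m,\qquad\gamma\propto3-\mathbb E\xi^4 .$$
The diffusion is the damage done by asynchrony. The rate $\kappa$ adjusts itself to keep $\sum_\mu(m^\mu)^2$ fixed. The cubic term favours large overlaps over small ones, and it vanishes for Gaussian patterns.

For a profile of width $\ell$, diffusion acts at rate $\ell^{-2}$ and focusing at rate $\gamma/\ell$. Focusing therefore wins at large widths, however small $\gamma>0$ is, and the two balance in a sech-shaped soliton. For binary patterns at low temperature, this estimate gives a peak overlap near $0.23$ and a full width at half maximum near $16$ patterns. Such a pulse does not fit on a short cycle, which may be why it has been missed. Static localized mixtures are known for symmetric couplings between neighbouring patterns [11].

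The proofs have three ingredients. First, the mean-field flow preserves single-peaked profiles and moves the peak forward one step at a time. Second, a pulse that becomes too low must refocus. This rests on an energy that decreases for low pulses although the dynamics is not variational, and on the logarithmic divergence that Hayakawa [12] used for the heat equation at Fujita's critical exponent [13]. Third, the crosstalk from extensively many patterns creates no spurious overlaps.

**Outlook.** Order in an asynchronous network can come from the statistics of the stored patterns alone. Delays and inertia remain useful for obtaining overlaps close to one, which we do not claim. Our constants come from compactness arguments and are not explicit. Zero temperature is not covered. For binary patterns with $\beta\ge1.1405\ldots$ we prove Theorem 1 but not exponentially long recall. The missing step is the damping estimate of Lemma 7(b), a form of the stability condition identified in Ref. [10].

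## Methods

We write $|\cdot|$ for the $\ell^2$ norm, $e_\mu$ for the unit vectors, $(Sy)^\mu=y^{\mu-1}$ for the shift, and $g(h)=\tanh\beta h$. Positive constants $c,C$ may change from line to line. We assume $\beta>1$, except in Lemmas 1, 3 and 10 and in the proof of Theorem 1(b).

**The mean-field map.** Let $y\in\ell^2$ be indexed by $\mathbb Z$ or $\mathbb Z_P$, and let $\sigma\ge|y|$. Put $v=\sigma^2-|y|^2$ and $Y=\xi\cdot y+\sqrt v\,Z$, where $\xi$ now has independent coordinates and $Z$ is an independent standard Gaussian. The variance $v$ accounts for a background of infinitesimal overlaps. Define, as functions of $(y,\sigma)$,
$$\Phi^\mu=\mathbb E\,\xi^\mu g(Y),\qquad\chi=\mathbb E g'(Y),\qquad w=\Phi-\chi y,$$
$$\gamma=\tfrac16(\mathbb E\xi^4-3)\,\mathbb E g'''(Y),\qquad H=\beta^{-1}\mathbb E\ln\cosh\beta Y .$$
In the variables $(y,v)$ we have $\nabla_yH=\Phi$ and $\partial_vH=\chi/2$. When $\sigma$ is omitted it equals $|y|$.

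**Lemma 1.** *Let $\sigma\le2$.*

*(a) We have $c\le\chi\le\beta$ and $\Phi^\mu-\Phi^\nu=\chi^{\mu\nu}(y^\mu-y^\nu)$, where $c\le\chi^{\mu\nu}\le\beta$ and $|\chi^{\mu\nu}-\chi|\le C(|y^\mu|+|y^\nu|)$. The same holds with $y^\nu$ and $\Phi^\nu$ replaced by $0$.*

*(b) $w^\mu=\gamma\,(y^\mu)^3+O(|y^\mu|^5)$.*

*(c) The quantities $\Phi^\mu,\chi,\gamma$ are continuous in $(y,\sigma)$, with the sup norm on $y$. There is $\eta_0>0$ such that $|y|_\infty\le\eta_0$ implies $\gamma\ge c$ and*
$$w^\mu y^\mu\asymp(y^\mu)^4,\quad H(y,\sigma)-H(0,\sigma)\asymp\sum y^4,\quad|\chi(y,\sigma)-\chi(0,\sigma)|\le C\sum y^4 .$$

*Part (b) and the bounds $0\le\chi,\chi^{\mu\nu}\le\beta$ hold for all $\sigma$.*

*Proof.* (a) Exchange $\xi^\mu$ and $\xi^\nu$ and apply the mean value theorem. This gives $\chi^{\mu\nu}=\frac12\mathbb E[(\xi^\mu-\xi^\nu)^2g'(\tilde Y)]$, where $\tilde Y$ is within $b(|y^\mu|+|y^\nu|)$ of $Y-\xi^\mu y^\mu-\xi^\nu y^\nu$. The latter variable is independent of $\xi^\mu,\xi^\nu$ and has variance at most $4$. The bounds follow. For the last claim, add a coordinate equal to zero.

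(b) Let $g_k=\mathbb E g^{(k)}(Y-\xi^\mu y^\mu)$ and $u=y^\mu$. Taylor's formula gives
$$\Phi^\mu=g_1u+\tfrac16\mathbb E\xi^4g_3u^3+O(|u|^5),\qquad\chi=g_1+\tfrac12g_3u^2+O(u^4),$$
and $g_3=\mathbb Eg'''(Y)+O(u^2)$.

(c) Replacing any set of the $\xi^\nu$ by Gaussians changes these expectations by at most $C\sum(y^\nu)^4$, summed over that set, because three moments agree. This gives the continuity and the bound on $\chi$. Next, $\mathbb Eg'''(\sigma Z)=\sigma^{-1}\mathbb E\,Zg''(\sigma Z)<0$ and $g'''(0)<0$, so $\gamma\ge c$ near $y=0$. Finally, $\frac{d}{d\lambda}H(\lambda y,\sigma)=\langle y,w(\lambda y,\sigma)\rangle$. ∎

**From neurons to overlaps.** Let $\Xi$ be the matrix with rows $\xi_i$, and let $\Phi_N(y)=N^{-1}\sum_i\xi_i\,g(\xi_i\cdot y)$. Since $h_i=\xi_i\cdot Sm$,
$$R(s,t):=m(t)-m(s)-\int_s^t\big(-m+S\Phi(m)\big)=\int_s^t\Delta+M(t)-M(s).\tag{1}$$
Here $\Delta=\Phi_N(Sm)-\Phi(Sm)$, and $M=\Xi^{\mathsf T}X/N$ is a martingale given the patterns, with $X_i(t)=x_i(t)-x_i(0)-\int_0^t(g(h_i)-x_i)$.

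A right-continuous path $m$ on $[0,T]$ is a *$\delta$-orbit* if $P\ge1/\delta$, $|m(t)|\le2$, $|m(0)-m_0e_0|\le\delta$, and $|R(s,t)|\le\delta$ whenever $0\le t-s\le1$.

**Lemma 2.** *For each $\delta>0$ there are $\alpha,c>0$ such that, if $1/\delta\le P\le\alpha N$ and $N$ is large, the overlaps form a $\delta$-orbit on $[0,e^{cN}]$ with probability at least $1-e^{-cN}$.*

*Proof.* For small $\alpha$ we have $\|\Xi\|\le2\sqrt N$ outside an exponentially small event [14]. Then $|m|\le2$, and $\Phi_N$ and $\Phi$ are $4\beta$-Lipschitz.

For fixed $y$ and a fixed unit vector $u$, both $\langle u,\Phi_N(y)-\Phi(y)\rangle$ and $\langle u,m(0)-m_0e_0\rangle$ are averages of $N$ independent centred sub-Gaussian variables. Take a union bound over nets of size $(C/\delta)^P$. For small $\alpha$ it gives $|m(0)-m_0e_0|\le\delta$, and $|\Delta|\le\delta/2$ at all times.

On an interval $[k,k+2]$, each $X_i$ varies by at most $6$. The neurons with $|\xi_i\cdot u|>\ell$ therefore contribute at most $24/\ell$ to increments of $\langle u,M\rangle$. The others contribute a martingale with jumps at most $2\ell/N$ and predictable variation at most $C/N$. Take $\ell=C/\delta$, apply Freedman's inequality [15], and take a union bound over a net of $u$ and over $k\le e^{cN}$. ∎

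**Pulses keep their order.** Let $\mathcal C$ be the set of nonnegative sequences that are nondecreasing up to some label, called a *peak*, and nonincreasing after it. On $\mathbb Z_P$ this is required after cutting the ring somewhere. Distances to $\mathcal C$ are measured in the sup norm.

A *leader* of $m$ is a label $n$ maximizing $m^n$. If $|m|\le2$ and $m$ is within $\delta$ of $\mathcal C$, then $m\ge m^\mu-2\delta$ on an arc joining $n$ to $\mu$. Hence
$$|m^\mu|\le2\delta+2\big(1+\operatorname{dist}(\mu,n)\big)^{-1/2}.\tag{2}$$

A *pulse* is a continuous path $(p(t),\sigma(t))$, with $p(t)\in\mathcal C$ indexed by $\mathbb Z$ and $|p|\le\sigma\le2$, such that
$$\dot p=-p+S\Phi(p,\sigma).\tag{3}$$
Its height is $A=|p|_\infty$, and $A(t)\ge e^{-(t-s)}A(s)$ for $s\le t$. It is *ancient* if its time interval is unbounded below, and *cued* if it starts from $p=m_0e_0$, $\sigma=m_0$, up to a shift of time and labels.

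We follow the signs of the differences $d^\mu=p^\mu-p^{\mu-1}$, as in the theory of monotone feedback systems [16]. By Lemma 1(a),
$$\tfrac{d}{dt}(e^td^\mu)=\chi^{\mu-1,\mu-2}\,e^td^{\mu-1}.\tag{4}$$
This system is triangular with nonnegative coefficients. So the property "$d^\mu\ge0$ for all $\mu\le n$" persists in time, and a positive difference of a pulse stays positive. The property "$d^\mu\le0$ for all $\mu>n$" persists as long as $d^{n+1}\le0$.

**Lemma 3.** *Fix $T$, and consider paths with $P\to\infty$, $|m(0)-m_0e_0|_\infty\to0$ and $\sup_{t\le T}|R(0,t)|_\infty\to0$. Then $\sup_{t\le T}|m(t)-q(t)|_\infty\to0$ for some $q(t)\in\mathcal C$ with $q^\mu(t)\le e^{-t}(\beta t)^\mu/\mu!$ for $0\le\mu<P$.*

*Proof.* By Lemma 1(a), interpolation gives a nondecreasing $\beta$-Lipschitz function $f_t$ with $f_t(0)=0$ and $f_t(m^\mu(t))=\Phi^\mu(m(t))$. Solve $\dot q^\mu=-q^\mu+f_t(q^{\mu-1})$ on $\mathbb Z$, starting from $m_0e_0$. Nonnegativity and the upper bound follow by induction on $\mu$. Gronwall's inequality then compares $m$ with the restriction of $q$ to $0\le\mu<P$.

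The differences of $q$ solve a system of the form (4). A peak $n$ therefore remains a peak until $d^{n+1}$ turns positive, and at that moment $n+1$ is a peak. These moments cannot accumulate, since $q^0>0$ and $q^\mu\to0$ as $\mu\to\infty$. ∎

**Lemma 4.** *Consider an ancient or cued pulse with $A\ge a>0$.*

*(a) No label is a peak for longer than $C(a)$.*

*(b) If $d^\mu(t)\le0$, then $d^{\mu+1}(t)<0$. For a cued pulse this is claimed for $\mu$ to the right of the cue and $t$ after the start.*

*Proof.* (a) Let $n$ be a peak and $k=\lceil16/a^2\rceil$. By (2), some $d^\mu$ with $n-k<\mu\le n$ is at least $a/(2k)$. By (4), $d^n\ge c(a)$ one time unit later. After the first time unit, $d^{n+1}$ therefore grows at rate at least $c(a)$ as long as $n$ is a peak.

(b) There are $s<t$ and $\nu\le\mu$ with $d^\nu(s)<0$. For a cued pulse, take the initial time. For an ancient pulse, the rightmost peak is nondecreasing in time, so by (a) it tends to $-\infty$ in the past. Just after $s$, Eq. (4) makes all differences to the right of $\nu$ strictly negative. Since $d^\mu\le0$ up to time $t$, the function $e^ud^{\mu+1}(u)$ does not increase on $[s,t]$. ∎

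**A pulse cannot spread for ever.** Put $\kappa=1-\chi$, $\theta(t)=\int_0^t\chi$ and $\Lambda(t)=\theta(t)-t$. Let $\Pi_\theta=e^{\theta(S-1)}$, which is convolution with the Poisson law of mean $\theta$. Equation (3) gives
$$p(t)=U(t,s)p(s)+\int_s^tU(t,u)\,Sw(u)\,du,\qquad U(t,s)=e^{\Lambda(t)-\Lambda(s)}\,\Pi_{\theta(t)-\theta(s)}.\tag{5}$$
Write $S=1-L+B$, where $L=1-(S+S^{-1})/2$ and $B=(S-S^{-1})/2$. A pulse is *closed* if $\dot v=-2\kappa v$, or equivalently if
$$\sigma\dot\sigma=-\kappa\sigma^2-\chi\langle p,Lp\rangle+\langle p,Sw\rangle.\tag{6}$$
Define
$$E=\tfrac12\sigma^2-H+\tfrac12\langle p,Lp\rangle,\qquad r=\kappa p-w+Lp,\qquad\rho^2=|r|^2+\kappa^2v .$$
In the variables $(p,v)$ we have $\nabla_pE=r$ and $\partial_vE=\kappa/2$. For $p\in\mathcal C$ we have $\sum|d^\mu|=2A$, so
$$\langle p,Lp\rangle=\tfrac12|d|^2\le A|d|_\infty\le A^2 .$$
Also
$$\big|\kappa\sigma^2-\langle w,p\rangle+\langle p,Lp\rangle\big|=|\langle r,p\rangle+\kappa v|\le\rho\sigma.\tag{7}$$
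Fix $\sigma_1\in(0,1)$ such that $\chi\ge(1+\beta)/2$ whenever $\sigma\le\sigma_1$. For $\sigma\ge\sigma_1$, Eq. (7) gives $|\kappa|\le C(\rho+A^2)$. We will decrease $\eta_0$ finitely many times.

**Lemma 5.** *If $p\in\mathcal C$, $A\le\eta_0$ and $\sigma_1\le\sigma\le2$, then $\rho^2\ge cA^5$.*

*Proof.* Otherwise there is a sequence with $A\to0$ and $\rho=o(A^{5/2})$. Along a subsequence, $\kappa/A^2\to\bar\kappa$ and $\gamma\to\bar\gamma>0$.

Choose a centre $n$, set $u(A\mu)=p^{n+\mu}/A$, and interpolate linearly. The second difference quotient of $u$ is $2(\kappa p-w-r)/A^3$. The term containing $r$ has $L^2$ norm $2|r|A^{-5/2}\to0$. A further subsequence therefore converges locally uniformly to a solution of
$$\tfrac12u''=\bar\kappa u-\bar\gamma u^3,\qquad0\le u\le1 .$$
The limit is monotone near $+\infty$, so it tends to an equilibrium. It conserves $u'^2/2-\bar\kappa u^2+\bar\gamma u^4/2$. Hence a nonzero limit requires $\bar\kappa>0$, and it is either the constant $(\bar\kappa/\bar\gamma)^{1/2}$ or a sech profile of height $(2\bar\kappa/\bar\gamma)^{1/2}$.

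Centring at a peak shows that $\bar\kappa$ equals $\bar\gamma$ or $\bar\gamma/2$. Centring at the last label with $p^\mu\ge A/2$ gives $u(0)=1/2$. This second limit cannot be the constant, so it is a sech profile of height at most $1$. Thus $\bar\kappa=\bar\gamma/2$, and the limit at the peak is also a sech profile.

For each $\varepsilon>0$, only $O(1/A)$ labels then have $p^\mu>\varepsilon A$, so $\sum p^4=o(A^2)$. Now (7) gives $\kappa\le o(A^2)$, which contradicts $\bar\kappa>0$. ∎

**Proposition 6.** *For each $a>0$ there is $T_1$ such that no closed pulse has $A(0)\ge a$ and $A\le\eta_0$ throughout $[0,T_1]$.*

*Proof.* Suppose not, and centre the counterexamples at their initial peaks. By (2) and the Arzelà–Ascoli theorem, a subsequence converges in the sup norm, locally uniformly in time. Equations (3) and (6) pass to the limit, by Lemma 1 and the bound on $\sum|d^\mu|$. We obtain a nonzero closed pulse with $A\le\eta_0$ for all $t\ge0$. In particular $w\ge cp^3\ge0$.

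The right side of (6) is positive at $\sigma=\sigma_1$ when $\eta_0$ is small. If $\sigma$ stayed below $\sigma_1$, Eq. (5) would make $p$ grow exponentially. After shifting time we may therefore assume that $\sigma\ge\sigma_1$ always.

*The energy decreases.* Equation (3) reads $\dot p=-r+\kappa Lp+\chi Bp+(S-1)w$. Hence
$$\dot E=-\rho^2+\kappa\langle r,Lp\rangle+\chi\langle r,Bp\rangle+\langle r,(S-1)w\rangle .$$
We have $|Lp|,|Bp|\le CA$ and $\sum|(Bp)^\mu|\le2A$. Lemma 1(b) gives $|(S-1)w|\le CA^3$. Since $B$ is antisymmetric and commutes with $L$,
$$\langle r,Bp\rangle=-\langle w,Bp\rangle=-\gamma\langle p^3,Bp\rangle+O(A^6).$$
The sum $\langle p^2Bp,\,p-Lp\rangle=\frac14\sum_\mu(p^\mu)^2\big[(p^{\mu-1})^2-(p^{\mu+1})^2\big]$ vanishes. Therefore
$$\langle p^3,Bp\rangle=\langle p^2Bp,\ r-\kappa p+w\rangle=O(A^3\rho+|\kappa|A^4+A^6).$$
Altogether $\dot E\le-\rho^2+C(A\rho^2+A^3\rho+A^6)$. Lemma 5 gives $A^3\le C\sqrt A\,\rho$, so for small $\eta_0$
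$$\dot E\le-\rho^2/2.\tag{8}$$

*It decreases at a definite rate.* We use an inequality of Łojasiewicz type. Let $F(\sigma)=\sigma^2/2-H(0,\sigma)$ and $\kappa_0=1-\chi(0,\sigma)$. Then $F'=\sigma\kappa_0$, $\kappa_0'>0$ for $\sigma>0$, and $\kappa_0(0)<0<\kappa_0(1)$. Hence $F-\min F\le C\kappa_0^2$ on $[0,2]$.

Put $\mathcal E=E-\min F$. By Lemma 1(c), $\mathcal E\ge-CA^2$. By (8) and Lemma 5, $\int A^5<\infty$. Thus $\liminf A=0$, and since $\mathcal E$ decreases, $\mathcal E\ge0$ at all times. Lemma 1(c) and (7) give $|\kappa_0|\le C(\rho+\sum p^4+\langle p,Lp\rangle)$, and then
$$\mathcal E+c\sum p^4\le C\big(\rho^2+\langle p,Lp\rangle\big).$$
Among any $\lceil1/A\rceil$ consecutive differences, one has modulus at most $2A^2$. Successive differences differ by $-2Lp=-2(r-\kappa p+w)$. Summing gives $|d|_\infty\le C(A^2+A^{-1/2}\rho)$, so $\langle p,Lp\rangle\le C(A^3+A^{1/2}\rho)$. As $A\le C\rho^{2/5}$ and $\rho\le C$,
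$$\mathcal E+\sum p^4\le C\rho^{6/5}.$$
With (8) this yields $\dot{\mathcal E}\le-c\,\mathcal E^{5/3}$, and hence
$$\int_t^\infty\rho^2\le2\mathcal E(t)\le Ct^{-3/2}.$$

We draw two conclusions. First, Lemma 5 gives
$$\liminf_{t\to\infty}\sqrt t\,A(t)<\infty.\tag{9}$$
Second, Hölder's inequality gives $\int_t^{2t}\rho^{6/5}\le Ct^{-1/2}$, so $\int_0^\infty\sum p^4<\infty$. By (6), $\frac d{dt}\ln\sigma\le\dot\Lambda+C\sum p^4$. Therefore $\Lambda(t)-\Lambda(s)\ge-C$ for all $s\le t$.

*Focusing gains a logarithm.* This step adapts the argument of Ref. [12], with constants depending on the pulse. Relabel so that $p^0(0)>0$. For large $s$, the first term of (5) and Stirling's formula give $p^\mu(s)\ge cs^{-1/2}$ when $|\mu-\theta(s)|\le\sqrt s$. The sum of $w^\mu(s)$ over this window is then at least $c/s$.

For $s\le t/2$, the operator $U(t,s)S$ carries weight at least $ct^{-1/2}$ from each label of the window to $\lfloor\theta(t)\rfloor$. Integrating over $s$ in (5) gives $A(t)\ge ct^{-1/2}\ln t$ for large $t$. This contradicts (9). ∎

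**Pulses in a background.** Infinitesimal overlaps grow at rate at most $\dot\Lambda$. A persistent pulse limits this rate, because otherwise its own tails would violate $|p|\le2$.

**Lemma 7.** *Consider an ancient pulse with $A\ge a>0$.*

*(a) For every $t$, $\limsup_{s\to-\infty}(\Lambda(t)-\Lambda(s))/(t-s)\le0$.*

*(b) Suppose also that at all times $w\ge0$, and $w^n\ge a'>0$ at a peak $n$. Then there is $T_0=T_0(a,a')$ with $\Lambda(t)-\Lambda(t-T_0)\le-2$ for all $t$.*

*Proof.* (a) Suppose that $\Lambda(t)-\Lambda(s)\ge3\varepsilon(t-s)$ along a sequence $s\to-\infty$, with $0<\varepsilon<\frac12\inf\chi$. Let $t'$ maximize $\Lambda(u)-2\varepsilon u$ on $[s,t]$. Since $\Lambda$ is Lipschitz, $t'-s\to\infty$.

By Lemma 1(a) there is $\eta\in(0,a)$ with $\Phi^\mu\ge(\chi-\varepsilon)\min(p^\mu,\eta)$. Let $n$ be a peak at time $s$. For $u\in[s,t']$ put
$$z(u)=\eta'\sqrt{1+2\varepsilon(u-s)}\;e^{\Lambda(u)-\Lambda(t')+2\varepsilon(t'-u)}\;\Pi_{\theta(u)-\theta(s)-\varepsilon(u-s)}\,e_n .$$
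The exponential is at most $1$, so $z\le\eta$ for a small $\eta'$ independent of $s$. Also $\dot z\le-z+(\chi-\varepsilon)Sz$. By comparison, $z\le p$. But $|z(t')|^2\ge c\sqrt{t'-s}\to\infty$, a contradiction.

(b) Suppose that $\Lambda(t)-\Lambda(t-T_0)>-2$. Fix $T'\ge1$, and let $t'$ maximize $\Lambda(u)+u/T'$ on $[t-T_0,t]$. If $T_0$ is large, then $t'-T'\ge t-T_0$, and $\Lambda(t')-\Lambda(u)\ge-1$ for $u\in[t'-T',t']$.

A peak retains height $a/e$ one time unit later, so by (2) the peak moves at bounded speed. The integral in (5) therefore puts total mass $cT'$ on an interval of length $CT'$. Hence $|p(t')|^2\ge cT'$, which is false for large $T'$. ∎

A *$\delta$-pulse* is a $\delta$-orbit that stays within $\delta$ of $\mathcal C$.

**Lemma 8.** *Let $m_k$ be $\delta_k$-pulses with $\delta_k\to0$ and $\max_\mu m_k^\mu\ge a>0$ at all times. Move arbitrary times $t_k$ to $0$, and leaders at these times to label $0$. A subsequence of $(m_k,|m_k|)$ converges in the sup norm, locally uniformly in time, to a closed pulse. The limit is ancient or cued, and it is ancient if $t_k\to\infty$.*

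*Proof.* Use labels in $(-P/2,P/2]$. The paths are asymptotically equicontinuous. A leader at time $s$ has overlap at least $ae^{-(t-s)}-o(1)$ at a later time $t$. By (2), leaders move a bounded distance in bounded time and the tails are uniformly small. A subsequence therefore converges, and by Lemma 1(c) its limit $(p,\sigma)$ is a pulse.

It remains to show that the pulse is closed. Let $y_k=m_k-p$, with $p$ truncated to the ring. Then $|y_k(t)|^2\to v(t)$. Since $|w^\mu|\le C|m^\mu|^3$, we have $w(m_k)\to w(p,\sigma)$ in $\ell^2$. Subtracting (3) from (1) now gives, for fixed $s<t$,
$$y_k(t)=U(t,s)\,y_k(s)+o(1)\quad\text{in }\ell^2 .$$
For a cued limit this shows that $v\equiv0$.

For an ancient limit, note that $U(t,s)$ multiplies the Fourier mode $\omega$ by a factor of modulus
$$\exp\big[\Lambda(t)-\Lambda(s)-(1-\cos\omega)(\theta(t)-\theta(s))\big].$$
Let $k\to\infty$ and then $s\to-\infty$. By Lemma 7(a), the part of $y_k(t)$ outside any neighbourhood of $\omega=0$ tends to zero, for every $t$. Hence $v(t)=e^{2(\Lambda(t)-\Lambda(s))}v(s)$. ∎

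**Proposition 9.** *There are $\delta,m_*,\tau>0$ such that, for every $T$, every $\delta$-pulse on $[0,T]$ recalls up to time $T$ with margin $m_*$ and pace $\tau$.*

*Proof.* Let $a=\frac12\min(m_0,\eta_0)$, take $T_1$ from Proposition 6, and put $a_*=\frac12ae^{-T_1}$.

Suppose that there are $\delta_k$-pulses, with $\delta_k\to0$, whose largest overlap falls to $a_*$. Stop them when this first happens. Apply Lemma 8 at the supremum of the earlier times at which the largest overlap is at least $a$. The limit has $A(0)=a$ and $A\le a$ afterwards. By Proposition 6 its time interval ends before $T_1$. Its final height is then at least $ae^{-T_1}=2a_*$, a contradiction. So the largest overlap stays above $a_*$ for small $\delta$.

Next we claim that, for suitable $\delta,m_*,\tau$, if $n$ is a leader at a time $s\le T-\tau$, then $n+1$ leads by the margin $m_*$ at some time in $(s,s+\tau]$. Otherwise Lemma 8 gives a pulse, defined for all $t\ge0$, with a peak at label $0$ at time $0$, in which label $1$ is never the unique peak at a positive time.

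By Lemma 4(a), there is a last time $t_1\ge0$ at which $d^1\le0$. For a cued pulse $t_1$ is after the start, where the difference following the peak is strictly negative. By Lemma 4(b), $d^2(t_1)<0$. Just after $t_1$ we have $d^1>0>d^2$, a contradiction.

Take $m_*\le a_*$ and iterate the claim from $s_0=0$. Between $s_n$ and $s_{n+1}$, the quantity $m^{n+1}-m^n$ changes by at least $2m_*$. For small $\delta$ this bounds the gaps from below. Enlarging $\tau$ completes the proof. ∎

**Crosstalk creates no spurious overlaps.** At fixed load, the error $R$ need not vanish in $\ell^2$. We now show that it vanishes in the sup norm. This is a rigorous form of the absence of a retarded self-interaction, found by path integrals in Refs. [2, 6, 10]. The argument is a version of the dynamical cavity method [17].

**Lemma 10.** *Let $P\to\infty$ with $P=O(N)$, and fix $T$. Then $|m(0)-m_0e_0|_\infty$ and $\sup_{t\le T}|R(0,t)|_\infty$ tend to zero in probability.*

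*Proof.* In this proof $o(1)$ is meant in probability, and constants may depend on $T$ and $\sup P/N$. We treat together all networks with $N-k$ neurons, for fixed $k\ge0$, keeping the normalization $1/N$.

*Martingale estimates.* Let $n_i$ count the rings of neuron $i$ up to time $T$. The event $\Omega$ that $\|\Xi\|\le C\sqrt N$, $\sum n_i^2\le CN$ and $\max n_i\le\ln N$ has probability tending to one. By concentration, $|m(0)-m_0e_0|_\infty=o(1)$ and $\max_{i,l}|K_{il}|\le N^{-1/2}\ln N$ with high probability. Similarly,
$$\max_iN^{-1}|\langle\xi_i,S^j\xi_i\rangle|=o(1)\qquad\text{for each fixed }j\ne0.\tag{10}$$
Summing over the rings $(i,u)$ with $u\le t$, define the martingale
$$W(t)=\frac\beta N\sum_{(i,u)}\xi_i\,\big[x_i(u)-g(h_i(u-))\big].$$
The norms of $m$, $W$ and $\Delta$ are bounded on $\Omega$ and have bounded moments of all orders. By Freedman's inequality, $|M|_\infty$ and $|W|_\infty$ are $o(1)$ uniformly on $[0,T]$. In view of (1), it suffices to prove that $|\Delta(t)|_\infty=o(1)$ for each $t$.

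For a predictable $z$ of bounded norm, $\int\langle z,dW\rangle$ and $\int\langle z,dM\rangle$ have predictable variation $O(1/N)$ when $\|\Xi\|\le C\sqrt N$. The product rule, with (10) controlling the products of jumps, therefore gives
$$\langle W(s),S^jW(t)\rangle=o(1)\qquad(j\ne0).\tag{11}$$
Let $G_j(s,t)=\langle W(s),S^jm(t)\rangle$ for $j\ge2$. If $s>t$, then $G_j(s,t)=G_j(t,t)+o(1)$. If $s\le t$, the same product rule gives, with $s_u=\min(s,u)$,
$$G_j(s,t)=\int_0^t\Big[-G_j(s_u,u)+\chi\,G_{j+1}(s_u,u)+\langle S^{-j}W(s_u),\Delta(u)\rangle\Big]du+o(1).\tag{12}$$
The term containing $w$ has been dropped, since it is at most $C|W|_\infty\sum|m^\mu|^3$.

Let $\epsilon(t)$ be the supremum of $\limsup_N\mathbb E|G_j(s,u)|$ over $k\ge0$, $j\ge2$ and $s\le u\le t$. It is bounded. We will prove that
$$\limsup_N\big|\mathbb E\langle z,\Delta(t)\rangle\big|\le C\epsilon(t)\tag{13}$$
for test vectors of two kinds:

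- $z=\varphi\big(\langle S^{-j}W(s),\Delta(t)\rangle\big)\,S^{-j}W(s)$, with $j\ge2$, $s\le t$, $\varphi$ Lipschitz and $|\varphi|\le1$;
- $z^\mu=\operatorname{sign}(\Delta^\mu(t))\,(|\Delta^\mu(t)|-\eta)_+$, with $\eta>0$.

The constant will not depend on $j$, $k$, $s$ or $\varphi$. Letting $\varphi$ approach the sign function, (12) and (13) give $\epsilon(t)\le C\int_0^t\epsilon$, so $\epsilon\equiv0$. Test vectors of the second kind then give $|\Delta(t)|_\infty=o(1)$.

*Removing one neuron.* By exchangeability, $\mathbb E\langle z,\Delta(t)\rangle=\mathbb EV+o(1)$, where
$$V=(\xi_1\cdot z)\,g(h_1(t))-\langle z,\Phi(Sm(t))\rangle .$$
Exchangeability also shows that $V$ is bounded in $L^2$.

Let $\mathbb Q$ be the law under which the neurons $i\ne1$ evolve without neuron $1$, while neuron $1$ takes independent fair signs initially and at its rings. Primes denote quantities of this smaller network, computed from its patterns and paths. The density of the true law up to time $t$ with respect to $\mathbb Q$ is $\mathcal L=\mathcal L_1\mathcal L_2$, where
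$$\mathcal L_1=(1+m_0x_1(0)\xi_1^0)\prod_{(1,u)}\big[1+x_1(u)g(h_1)\big],\qquad\mathcal L_2=\prod_{(i,u),\,i\ne1}\frac{1+x_i(u)\,g(h_i'+K_{i1}x_1)}{1+x_i(u)\,g(h_i')},$$
with fields evaluated at $u-$.

Each factor of $\mathcal L_2$ has conditional second moment $1+O(K_{i1}^2)$, and $\sum_{i\ne1}K_{i1}^2\le C$ when $\|\Xi'\|\le C\sqrt N$. Also $\mathcal L_1\le2^{n_1+1}$. So $\mathcal L$ is bounded in $L^2(\mathbb Q)$ on $\Omega'$, and whatever is $o(1)$ under $\mathbb Q$ is also $o(1)$ under the true law.

Under $\mathbb Q$, consider any matrix $D=N^{-2}\sum_{(i,u),\,i\ne1}c_{i,u}\,\xi_i\xi_i^{\mathsf T}$ with bounded coefficients independent of $\xi_1$. Its Hilbert–Schmidt norm on $\Omega'$ is $O(N^{-1/2}\ln N)$. A variance bound gives
$$\xi_1\cdot S^{-j}DS\,\xi_1=\operatorname{tr}(S^{1-j}D)+o(1).\tag{14}$$

The differences $m-m'$, $W-W'$ and $\Delta-\Delta'$ are $o(1)$ in norm, and $h_1=\xi_1\cdot Sm'+o(1)$. We also have $\xi_1\cdot(z-z')=o(1)$. For the second kind of $z$, this holds because $z$ and $z'$ have $O(1)$ nonzero entries. For the first kind, Taylor's formula gives
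$$W-W'=O(n_1/N)\,\xi_1+DS\xi_1+o(N^{-1/2})$$
in norm, for a matrix $D$ as above. Then (10) and (14) apply, because $j\ge2$. Consequently $V=V'+o(1)$, where
$$V'=(\xi_1\cdot z')\,g(\xi_1\cdot Sm'(t))-\langle z',\Phi(Sm'(t))\rangle .$$
Under $\mathbb Q$, the variable $V'$ has mean zero given the smaller network.

*The neuron's influence is an exponential tilt.* Let $\zeta=S^{-1}\int_0^tx_1\,dW'$. On $\Omega'$ we have $|\zeta|\le C$, and $|\zeta|_\infty=o(1)$. Expanding the logarithm gives
$$\ln\mathcal L_2=\xi_1\cdot\zeta-\frac{\beta^2}2\sum_{(i,u),\,i\ne1}\big(1-g(h_i')^2\big)K_{i1}^2+o(1).$$
By (14) with $j=1$, we may replace $K_{i1}^2$ by $|\xi_i|^2/N^2$ in this sum. The product rule for $|\zeta|^2$ shows that the subtracted term is then $|\zeta|^2/2+o(1)$, since $(x_i-g)^2$ has conditional mean $1-g^2$. This equals $\ln\mathbb E_\xi e^{\xi\cdot\zeta}+o(1)$.

Let $\mathbb E_\zeta$ be the average over $\xi_1$ with normalized weight $e^{\xi_1\cdot\zeta}$. Let $\mathcal L_1'$ be $\mathcal L_1$ with $h_1$ replaced by $\xi_1\cdot Sm'$. The moment bounds give uniform integrability, so
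$$\mathbb EV=\mathbb E_{\mathbb Q}\big[1_{\Omega'}\,\mathbb E_\zeta f\big]+o(1),\qquad f=V'\mathcal L_1' .$$

As a function of $\xi_1$, $f$ depends only on the linear forms $\xi_1\cdot y_l$. Here $y_l$ ranges over $z'$, $e_0$, and the vectors $Sm'(u)$ with $u=t$ or $u$ a ring of neuron $1$. Its first and second derivatives in these forms are at most $C^{n_1+1}(1+|\xi_1\cdot z'|)$.

Now $\frac d{d\lambda}\mathbb E_{\lambda\zeta}f=\sum_\nu\zeta^\nu\operatorname{Cov}_{\lambda\zeta}(\xi_1^\nu,f)$. The tilted coordinates are independent, with variances $1+O(|\zeta^\nu|)$. Expand $f$ to first order in $\xi_1^\nu$, sum over $\nu$, and integrate over $\lambda\in[0,1]$. This gives
$$|\mathbb E_\zeta f-\mathbb E_0f|\le C^{n_1+1}\Big(\sum_l|\langle\zeta,y_l\rangle|+|\zeta|_\infty\Big).$$

The average of $\mathcal L_1'$ over the fair signs is $1$, so $\mathbb E_0f$ contributes zero. The products $\langle\zeta,e_0\rangle$ and $\langle\zeta,z'\rangle$ are $o(1)$, by $|\zeta|_\infty=o(1)$ and (11). Each $\langle\zeta,Sm'(u)\rangle$ is a signed sum of at most $2(n_1+1)$ values of $G_2'$, taken at times in $[0,t]$ that are independent of the smaller network. Since $n_1$ is Poisson, (13) follows. ∎

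**Proof of Theorem 1.** (a) Take $\delta$ from Proposition 9 and then $\alpha$ from Lemma 2. By Lemmas 10 and 3, the overlaps stay within $o(1)$ of $\mathcal C$ on $[0,T]$. They are therefore a $\delta$-pulse with probability tending to one, and Proposition 9 applies.

(b) Lemmas 10 and 3 bound every $|m^\mu(t)|$ by $\max_ne^{-t}t^n/n!+o(1)\le t^{-1/2}+o(1)$. ∎

**Proof of Theorem 2.** We show that, for small $\delta'$, every $\delta'$-orbit is a $\delta$-pulse, whatever its duration. Lemma 2 and Proposition 9 then give the theorem.

*Focusing at all amplitudes.* We first verify the hypothesis of Lemma 7(b), uniformly over ancient closed pulses with $A\ge m_*$. Fix $\mu$ with $y=p^\mu>0$. Put $Y'=Y-\xi^\mu y$ and $\psi(u)=\mathbb Eg'(Y'+u)$, an even function.

For uniform patterns, integration by parts gives $w^\mu=\frac y2\,\mathbb E[(1-\xi^2)\psi(\xi y)]$. The function $\psi$ is log-concave, because convolution preserves log-concavity [18]. It is also analytic and nonconstant, so it is strictly decreasing on $[0,\infty)$. Hence $w^\mu>0$.

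For binary patterns, $w^\mu=\int_0^y(\psi(u)-\psi(y))\,du$. Bessel's inequality and the concavity of $x\mapsto g(\sqrt x)^2$ give
$$|\Phi|^2+\chi^2v\le\mathbb Eg(Y)^2\le g(\sigma)^2 .$$
So $\dot\sigma\le g(\sigma)-\sigma$. An ancient closed pulse therefore has $\sigma\le\sigma_\beta$, the positive root of $g(\sigma)=\sigma$. The assumption on $\beta$ says exactly that $\sigma_\beta^2<1/3$. For $|u|\le y$, the variable $Q=g(Y'+u)^2$ has mean at most $\sigma_\beta^2$. By Jensen's inequality,
$$\psi''(u)=-2\beta^3\,\mathbb E[(1-Q)(1-3Q)]<0 .$$
Again $w^\mu>0$.

In both cases the states with a peak at label $0$, $A\ge m_*$ and $\sigma$ in the relevant range form a compact set. So $w^0\ge a'>0$, and Lemma 7(b) provides $T_0$.

*Properties of approximate pulses.* Let $C_1$ be the constant $C$ of Lemma 1(a). Choose $\eta\in(0,m_*)$ with $2C_1\eta T_0\le1/2$, and an integer $\ell$ with $2(\ell-2)^{-1/2}\le\eta/2$. There is $\varepsilon\in(0,\delta/2)$ such that every $2\varepsilon$-pulse has three properties at each time $t\ge1/\varepsilon$.

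1. $\int_{t-T_0}^t(\chi-1)\le-1$.
2. Within distance $4\ell$ of a leader, $m$ is nondecreasing up to the leader and nonincreasing after it.
3. $m^\mu\ge-\eta$ for all $\mu$, and $|m^\mu|\le\eta$ at distance at least $\ell-2$ from a leader.

Property 3 follows from (2). Properties 1 and 2 follow by contradiction from Lemma 8. For the first we use Lemma 7(b). For the second we use Lemma 4(b): the differences of an ancient pulse are strictly positive and then strictly negative, with at most one zero in between. A small perturbation thus remains single-peaked on a finite window.

*The orbit cannot escape.* Suppose that $\delta_k$-orbits, with $\delta_k\to0$, first reach distance $\varepsilon$ from $\mathcal C$ at times $t_k$. By Lemma 3, $t_k\to\infty$. Up to these times the orbits are $2\varepsilon$-pulses.

Move $t_k$ to $0$ and centre the labels anywhere. Along a subsequence, $\chi$ and each $m^\mu$ and $\Phi^\mu$ converge locally uniformly on $t\le0$. The limits satisfy $\dot p=-p+S\Phi$ and the relations of Lemma 1(a). By property 1, any bounded $z\ge0$ that satisfies
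$$\dot z^\mu\le-z^\mu+(\chi+2C_1\eta)\,z^{\mu-1}\qquad\text{for almost all }t\le0\tag{15}$$
has a sup norm that contracts by $e^{-1/2}$ over each interval of length $T_0$. Such a $z$ vanishes identically. We use this three times.

First, centre at labels whose distance from the leader diverges. Leaders move at bounded speed, by (2), so $|p^\mu|\le\eta$ throughout. Then $z^\mu=|p^\mu|$ satisfies (15), and $p=0$. It follows that, when we centre at the leader, the convergence at time $0$ holds in the sup norm. We do so from now on.

Second, the negative part of $p$ satisfies (15), by property 3. So $p\ge0$.

Third, let $n(t)$ be a limit point of the leaders at time $t$. Let $z^\mu$ be the positive part of $d^\mu$ for $\mu>n(t)$, and its negative part for $\mu\le n(t)$. By property 2, $z$ vanishes within $3\ell$ of $n(t)$. By property 3, $n(t)$ varies by at most $\ell$ over short times. So each $z^\mu$ is Lipschitz in time. Wherever $z^\mu>0$, the label $\mu-1$ lies on the same side of $n(t)$, and the coefficient in (4) is at most $\chi+2C_1\eta$. Thus (15) holds and $z=0$.

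Hence $p(0)\in\mathcal C$, and the distance of the orbits from $\mathcal C$ at the times $t_k$ tends to zero. This contradicts the choice of $t_k$. ∎

## References

[1] S. Amari, IEEE Trans. Comput. **C-21**, 1197 (1972).

[2] A. Düring, A. C. C. Coolen and D. Sherrington, J. Phys. A **31**, 8607 (1998).

[3] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[4] H. Sompolinsky and I. Kanter, Phys. Rev. Lett. **57**, 2861 (1986).

[5] D. Kleinfeld, Proc. Natl. Acad. Sci. USA **83**, 9469 (1986).

[6] D. E. Gökmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli and V. Vitelli, *Inertial Asynchronous Computation*, arXiv:2607.21965 (2026).

[7] J. Buhmann and K. Schulten, Europhys. Lett. **4**, 1205 (1987).

[8] H. Nishimori, T. Nakamura and M. Shiino, Phys. Rev. A **41**, 3346 (1990).

[9] M. Gillett, U. Pereira and N. Brunel, Proc. Natl. Acad. Sci. USA **117**, 29948 (2020).

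[10] M. Aguilera and D. De Martino, *Storing Infinite Dynamical Attractors in Nonreciprocal Associative Neural Networks*, arXiv:2609.07341 (2026).

[11] M. Griniasty, M. V. Tsodyks and D. J. Amit, Neural Comput. **5**, 1 (1993).

[12] K. Hayakawa, Proc. Japan Acad. **49**, 503 (1973).

[13] H. Fujita, J. Fac. Sci. Univ. Tokyo Sect. I **13**, 109 (1966).

[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.6.1.

[15] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[16] J. Mallet-Paret and H. L. Smith, J. Dynam. Differential Equations **2**, 367 (1990).

[17] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987). For Glauber dynamics, see also G. Szamel, arXiv:2611.04078 (2026).

[18] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
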